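# A Volume Law for the Noise Threshold of Multi-Dimensional Unlimited Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much Gaussian noise the ordinary pointwise modulo tolerates when a bounded bandlimited signal is sampled on an infinite lattice. Let $\lambda$ be the modulo threshold, $A$ the amplitude bound and $\sigma\le\lambda$ the noise level. Suppose that the spectrum has a regular boundary and fills a fraction $\nu$ of the frequency cell. In dimension $D\ge2$, on every alias-free lattice, the critical noise level for large $A/\lambda$ is $\lambda(A/\lambda)^{-\nu/(1-\nu)}$, up to powers of $\log(A/\lambda)$. Below it, each sample is unfolded correctly with probability close to one, up to a single periodic ambiguity. Above it, every decoder fails. For one-dimensional low-pass signals of large amplitude, no positive noise level is tolerated. Both cases follow from an arithmetic criterion that covers all regular spectra except a boundary case. We make no claim of computational efficiency.

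## 1. Introduction

An analog-to-digital converter records a limited range of amplitudes, and whatever exceeds that range is clipped. The Unlimited Sensing Framework (USF) of Bhandari, Krahmer and Raskar [2] avoids clipping by folding the input into $[-\lambda,\lambda)$ before sampling. The discarded multiples of $2\lambda$ are then inferred from the redundancy of the samples.

### 1.1 Unlimited sensing in noise

Without noise, any rate above Nyquist determines a finite-energy signal from its folded samples [4]. Noise causes two difficulties. The filters that expose the folds also amplify the noise. Moreover, one wrong fold can corrupt all later samples, and under Gaussian noise a long enough record will contain such a mistake.

**Motivation for a multi-dimensional theory.** Florescu and Bhandari [1] observed that multi-dimensional data were being unfolded one line at a time, and proposed to use the remaining dimensions against noise. They designed a modulo-hysteresis operator that folds a whole band of lines together. Their guarantee needs a sampling density of order $(A/\lambda)^D$, and their bound on the success probability decays geometrically with the size of the record.

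This leaves open how much the extra dimensions can help, and whether a new folding operator is needed to use them. We answer both questions for noise below the modulo threshold.

**Contributions.** All results concern the ordinary modulo. In C1 and C2 the spectrum is regular (Definition 1) and $\sigma\le\lambda$.

- **C1)** For $D\ge2$ and any alias-free lattice, we unfold the entire infinite field when $A^\nu\sigma^{1-\nu}$ is below $\lambda$ by a polylogarithmic factor. No initial samples or decay of the input are needed.
- **C2)** When $A^\nu\sigma^{1-\nu}$ exceeds $\lambda$ by such a factor, we show that every decoder gets almost all samples of some input wrong.
- **C3)** We identify the role of dimension. C1 holds for every regular spectrum containing no *wall*, a rational hypersurface of the frequency torus. A wall in the interior of the spectrum rules out recovery of large inputs at every positive noise level.
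- **C4)** For box spectra, we show that the gain is lost under adversarial noise. For boxes oversampled at least four times per axis, we extend C1 to large finite records.

**Notation.** We write $\mathbb T=\mathbb R/\mathbb Z$. Distances use the maximum norm, $B(k,r)\subset\mathbb Z^D$ is the closed ball, and $B_n=B(0,n)$.

A *filter* is a real summable sequence $P$. We identify it with $P(x)=\sum_kP[k]x^k$ and write $P(\theta)$ for its value at $x_d=e^{2\pi i\theta_d}$. Products of filters are convolutions, $*$ is their action on sequences, and $\|P\|_p$ is the norm of the coefficients. An *integer filter* is an element of $\mathbb Z[x_1^{\pm1},\dots,x_D^{\pm1}]$. A filter is *small on* a set if $|P(\theta)|<1$ there. The $n$-th cyclotomic polynomial is $\Phi_n$.

Constants $C,c>0$ depend only on the spectrum $K$ defined below, and may change from line to line.

## 2. Modulo acquisition and recovery

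### 2.1 Lattice sampling preliminaries

Let $f:\mathbb R^D\to\mathbb R$ be bounded, with Fourier support in a compact symmetric set $\mathbb D$. As in [1], its samples are $\gamma[k]=f(\mathbf{VT}k)$, where $\mathbf V$ is a basis and $\mathbf T=\mathrm{diag}(T_1,\dots,T_D)$. They have spectrum in
$$K=(2\pi)^{-1}\mathbf T\mathbf V^\top\mathbb D\ \bmod\mathbb Z^D .$$
This means that $\phi*\gamma=0$ whenever $\phi(\theta)$ is smooth and vanishes near $K$. For bounded sequences, the same then holds for summable $\phi$.

The lattice is *alias-free* if the map $\mathbb D\to K$ is injective. In that case, interpolation with a Schwartz kernel turns each bounded sequence with spectrum in $K$ into such an $f$, with $\|f\|_\infty$ at most a fixed multiple of $\|\gamma\|_\infty$. We therefore work with sequences. Throughout, $K\ne\mathbb T^D$ is compact and symmetric.

**Definition 1 (Regular spectrum).** $K$ is *regular* if its measure $\nu$ is positive and the $\delta$-neighborhood of $\partial K$ has measure $O(\delta)$.

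Finite unions of convex bodies are regular. The spectrum used in [1] gives the box
$$K=\prod_{d=1}^D[-a_d/2,a_d/2],\qquad a_d=T_d\Omega_d/\pi<1,\qquad \nu=a_1\cdots a_D .\tag{1}$$

### 2.2 Previous approaches

Finite differences give guarantees under bounded noise [2, 7] and have been applied line by line on lattices [3]. Romero and Shafkulovska [6] prove that one-dimensional recovery is stable under an energy bound and unstable without one. Their instability comes from nearly bandlimited integer sequences, and our first converse uses a quantitative version of this idea. The lattice modulo of [8] concerns vector-valued signals of one variable.

The closest quantitative work is by Ordentlich et al. [5], who unfold a one-dimensional Gaussian process by prediction from a correctly unfolded past. The quantity $A^\nu\sigma^{1-\nu}$ is the classical prediction error of a process with spectral density $A^2$ on $K$ and $\sigma^2$ elsewhere, so it is the natural candidate for a threshold. The difficulty is to reach it for every bounded input, with no known past and with infinitely many local mistakes. For one-dimensional low-pass signals we show that this is impossible.

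We borrow several tools:

- Integer combinations of folded data are used in integer-forcing coding [9].
- The common zeros of small integer polynomials go back to Fekete; see [10].
- The dilation argument in Proposition 2 is adapted from Kari and Szabados [11].
- The repair step extends the residues of phase unwrapping [12], using the multiscale clustering method of [13, 14].

Related effects of dimension and noise are known for group synchronization [15] and for the Gaussian free field [16].

### 2.3 Problem formulation

Let $\mathscr M_\lambda$ be the centered modulo, with values in $[-\lambda,\lambda)$. The input $\gamma$ is real, has spectrum in $K$ and satisfies $\|\gamma\|_\infty\le A$. We observe
$$y=\mathscr M_\lambda(\gamma)+\eta=\gamma-\varepsilon+\eta ,$$
where the $\eta[k]$ are independent $\mathcal N(0,\sigma^2)$ variables and the residual $\varepsilon$ takes values in $2\lambda\mathbb Z$. As in [1], the goal is to recover $\gamma+\eta$.

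An *ambiguity* is an integer sequence $u$ with spectrum in $K$ and $u[k]=o(|k|)$. Adding $2\lambda u$ to the input does not change $y$. For a low-pass spectrum, the integer constants are examples.

**Definition 2 (Unfolding error).** We set
$$\mathrm{Err}(K,A,\sigma)=\inf_{\widetilde\gamma}\ \sup_\gamma\ \inf_u\ \sup_{k\in\mathbb Z^D}\mathbb P\big(\widetilde\gamma[k]\ne\gamma[k]+\eta[k]+2\lambda u[k]\big).$$
Here $\widetilde\gamma$ ranges over measurable functions of $y$, and $u$ ranges over random ambiguities, which may depend on $\gamma$ and $\eta$.

The same $u$ must serve the whole lattice. A small error therefore means that mistakes do not propagate.

Except in Theorem 2(b), we assume $0<\sigma\le\lambda$ and $A\ge8\sigma$. We put
$$\rho=A/\sigma,\qquad L=\log\rho,\qquad \Theta=\frac{A^\nu\sigma^{1-\nu}}{2\lambda}.$$
Sections 3 and 4, and all proofs, use units in which $2\lambda=1$. Then $\varepsilon$ is integer valued, $A\le\rho$, and $\Theta=\sigma\rho^\nu=A\rho^{\nu-1}$.

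## 3. Integer filters for multi-dimensional spectra

An integer filter $P$ satisfies $P*y\equiv P*(\gamma+\eta)\pmod 1$. It thus reveals $P*(\gamma+\eta)$ wherever this is less than $1/2$ in modulus. The first result balances the contributions of the input and the noise.

**Proposition 1 (A filter with low noise gain).** Let $K$ be regular. There are a nonzero integer filter $P$, supported in $[0,m)^D$ with $m\le CL^3$, and a filter $\chi$ with $\chi(\theta)=1$ near $K$, such that
$$\|P\|_1\le L^C\rho^{\nu},\qquad \|P\chi\|_1\le L^C\rho^{\nu-1}.$$

One filter cannot reveal its own mistakes. For that we need several filters with no common factor, and their existence is an arithmetic question.

**Definition 3 (Cyclotomic sets and walls).** A *cyclotomic set* of codimension $t\ge1$ is the image, under a matrix in $GL_D(\mathbb Z)$, of
$$\{\theta\in\mathbb T^D:\ \theta_1\text{ has order exactly }n,\ \ \theta_2=\dots=\theta_t=0\}\tag{2}$$
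for some $n\ge1$. A *wall* is a cyclotomic set of codimension one. $K$ is *wall-free* if it contains no wall.

For $D=1$, the point $\{0\}$ is a wall. For $D\ge2$, every wall winds around the torus.

**Proposition 2 (Coprime filters).** There are nonzero integer filters $Q_1,\dots,Q_s$, each small on $K$, whose common zero set $Z\subset\mathbb T^D$ is a finite union of cyclotomic sets contained in $K$. If $K$ is wall-free, these filters have no common factor. If $D\ge2$ and the lattice is alias-free, then $K$ is wall-free and $Z$ is finite.

The proofs are in Section 6.1.

## 4. Detecting and repairing the residual

### 4.1 Local detection

The powers $F_i=Q_i^N$ suppress the input, but their noise gain may be far too large. We use the output of $P$ to estimate and cancel that noise.

**Proposition 3 (Local detection).** Let $K$ be regular and wall-free. There is $C$ such that, if $\Theta\le L^{-C}$, there are integers $N\le CL$, $r\le e^{CL^4}$ and $M$ with the following properties.

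The filters $F_i=Q_i^N$ are supported in $B_r$. From $y$ on $B(k,2r)$ one can compute integers
$$d_i[k]=(F_i*\varepsilon)[k]+b_i[k],\qquad |b_i[k]|\le M .$$
The errors $b_i$ vanish outside a random set $E$. The event $k\in E$ is determined by $\eta$ on $B(k,2r)$, and
$$q:=(82000\,r)^D\sup_k\mathbb P(k\in E)\le\tfrac12e^{-1/\Theta}.$$

### 4.2 Repair

The *syndrome* of a tuple $d=(d_i)$ is
$$\partial d=(F_i*d_l-F_l*d_i)_{i,l}.$$
It is computable from the data, and $\partial d=\partial b$.

Put $R_j=20r\cdot100^j$ and $d^{(0)}=d$. We obtain $d^{(j+1)}$ from $d^{(j)}$ as follows.

1. Split the support of $\partial d^{(j)}$ into components, linking points at distance at most $10R_j$.
2. For each component of diameter at most $6R_j$, let $k_0$ be its lexicographically first point. Look for an integer tuple supported in $B(k_0,5R_j)$ and bounded by $2^jM$, whose syndrome equals $\partial d^{(j)}$ on the component and vanishes elsewhere.
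3. For each component where such a tuple exists, subtract the first one from $d^{(j)}$.

**Proposition 4 (Errors stay local).** In the setting of Proposition 3, almost surely $d_i^{(j)}$ converges pointwise to $F_i*(\varepsilon+v)$ for every $i$. Here $v$ is an integer sequence with $v[k]=O(|k|^{1/2})$, and $\mathbb P(v[k]\ne0)\le2q$ for every $k$.

The proofs are in Section 6.2.

## 5. Input reconstruction

### 5.1 Recovery with the ordinary modulo

**Theorem 1 (Reconstruction of the infinite field).** Let $K$ be regular and wall-free. There is $C=C(K)$ such that
$$\Theta\le L^{-C}\quad\Longrightarrow\quad \mathrm{Err}(K,A,\sigma)\le e^{-1/\Theta}.$$
In particular, this holds for every regular spectrum on an alias-free lattice with $D\ge2$. In that case the ambiguity left by the decoder is periodic.

*Proof.* Compute $d^{(\infty)}=\lim_j d^{(j)}$. Choose an integer solution of the equations $F_i*\widetilde\varepsilon=d_i^{(\infty)}$ with $|\widetilde\varepsilon[k]|\le t(1+|k|)^{1/2}$ for some integer $t$. By Proposition 4, $\varepsilon+v$ is almost surely such a solution. Take the least $t$, and then the lexicographically first solution for a fixed enumeration of $\mathbb Z^D$. This choice exists and is measurable by compactness. Output $\widetilde\gamma=y+\widetilde\varepsilon$.

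The integer sequence $u=\widetilde\varepsilon-\varepsilon-v$ is $O(|k|^{1/2})$ and is annihilated by every $F_i$. Its spectrum therefore lies in $Z\subset K$, so $u$ is an ambiguity. Since $\widetilde\gamma=\gamma+\eta+u+v$, the error at each site is at most $2q$.

If $Z$ is finite, then $u$ is a finite sum of polynomials times exponentials with rational frequencies. Sublinear growth forces the polynomials to be constant, so $u$ is periodic. ∎

### 5.2 Limits of recovery

**Theorem 2 (Converses).** Let $D\ge1$.

(a) If $K$ is regular, there is $C=C(K)$ such that
$$\Theta\ge L^{C}\quad\Longrightarrow\quad\mathrm{Err}(K,A,\sigma)\ge1-C/\log\Theta .$$

(b) If the interior of $K$ contains a wall, there is $C=C(K)$ such that $\mathrm{Err}(K,A,\sigma)\ge1/2$ for all $A\ge C\lambda$ and all $\sigma>0$.

The proof is in Section 6.3. Solving the conditions of Theorems 1 and 2(a) for $\sigma$ gives the threshold.

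**Corollary 1 (Volume law).** Let $K$ be regular and wall-free, and let $\sigma_c=\sup\{\sigma\le\lambda:\mathrm{Err}(K,A,\sigma)\le1/4\}$. As $A/\lambda\to\infty$,
$$\frac{\sigma_c}{\lambda}=\Big(\frac A\lambda\Big)^{-\nu/(1-\nu)}\Big(\log\frac A\lambda\Big)^{O(1)} .$$

**Corollary 2 (Uniform constants and finite records).** Let $D\ge2$, and let $K$ be the box (1) with all $a_d\le1/4$. Then the constants in Theorems 1 and 2(a) depend only on $D$, and the ambiguity left by the decoder is a constant.

If $\Theta\le L^{-C}$ and $n\ge e^{CL^4}$, with $C=C(D)$, the samples on $B_{2n}$ suffice to recover $\gamma+\eta$ on $B_n$. The recovery is up to one multiple of $2\lambda$, with error probability at most $6e^{-1/\Theta}$ at each site.

The proof is in Section 6.2. For these boxes, the transition occurs at
$$\nu\log(A/\sigma)=\log(2\lambda/\sigma)+O_D\big(\log\log(A/\sigma)\big).\tag{3}$$
Thus, to this accuracy, only the total oversampling $1/\nu$ matters, however it is divided among the axes.

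### 5.3 Comparison with line-by-line recovery and with hysteresis

Apply Theorem 2(b) with $D=1$ to inputs that depend on one coordinate. It shows that a decoder treating each infinite line separately fails for large inputs with spectrum (1), at every positive noise level.

The volume law also relies on the noise being random.

**Proposition 5 (Adversarial noise).** Let $K$ be the box (1), with $a=a_1=\max_da_d$. Put $\Theta_1=A^a\sigma^{1-a}/(2\lambda)$ and suppose that $\Theta_1\ge L^C$. For every decoder there are an input and a noise with $\|\eta\|_\infty\le\sigma$ with the following property. Whatever the ambiguity, the correctly unfolded samples have upper density at most $C/\log\Theta_1$ on every lattice line in the first direction.

The proof is in Section 6.3. As an example, take twofold oversampling on each axis. Up to logarithmic factors, the tolerable values of $\sigma/\lambda$ are as follows.

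| Setting | Tolerable $\sigma/\lambda$ |
|---|---|
| Gaussian noise, $D=1$ | $0$ |
| Gaussian noise, $D=2$ | $(A/\lambda)^{-1/3}$ |
| Gaussian noise, $D=3$ | $(A/\lambda)^{-1/7}$ |
| Adversarial noise, any $D$ | at most $(A/\lambda)^{-1}$ |

The guarantee for modulo-hysteresis in [1] requires $T_d\Omega_d=O(\lambda/A)$ on every axis, even without noise. By (3), the ordinary modulo needs total oversampling $O(L)$ once $\sigma\le\lambda L^{-C}$. On the other hand, [1] also treats $\sigma>\lambda$, which we do not.

## 6. Proofs

### 6.1 Properties of integer filters

**Proof of Proposition 1 (A filter with low noise gain).** Put $\ell=\lceil L\rceil$, $m=2\ell^3$ and $m'=m+2\ell^2$. Let $K^\delta$ be the $\delta$-neighborhood of $K$. Its measure is at most $\nu+C\delta$.

*Interpolation.* Convolve the indicator of the integer interval $[-2\ell^2,m)$ with $2\ell$ copies of the uniform distribution on $\{0,\dots,\ell-1\}$. Let $\omega$ be the $D$-fold tensor power of the result. Then $\omega\ge0$, it equals one on $[0,m)^D$, and its translates by $m'\mathbb Z^D$ sum to one.

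Hence any $P$ supported in $[0,m)^D$ is the pointwise product of $\omega$ and the $m'$-periodization of $P$. With $\Gamma=(m'^{-1}\mathbb Z/\mathbb Z)^D$, this reads
$$P(\theta)=m'^{-D}\sum_{\xi\in\Gamma}P(\xi)\,\omega(\theta-\xi).$$
We always have $|\omega(\theta)|\le m'^D$. For $|\theta|\ge1/\ell$ we have $|\omega(\theta)|\le m'^D4^{-\ell}\le m'^D/\rho$. Therefore
$$\sup_{K^{1/\ell}}|P|\le m'^D\Big(\max_{\Gamma\cap K^{2/\ell}}|P|+\|P\|_1/\rho\Big).\tag{4}$$

*Pigeonhole.* The symmetric set $\Gamma\cap K^{2/\ell}$ has $g\le m^D(\nu+C/\ell)$ points. Since $P(-\xi)=\overline{P(\xi)}$, the values of $P$ there are described by $g$ real numbers.

Let $H=\lfloor\lceil\rho\rceil^{g/m^D}\rfloor\le C\rho^\nu$. More than $\lceil\rho\rceil^g$ filters on $[0,m)^D$ have coefficients in $\{0,\dots,H\}$. For each of them, the $g$ numbers lie in $[-m^DH,m^DH]$. Cut this interval into $\lceil\rho\rceil$ equal parts. Two of the filters fall in the same parts for all $g$ numbers. Their difference $P\ne0$ satisfies
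$$\|P\|_1\le m^DH,\qquad \max_{\Gamma\cap K^{2/\ell}}|P|\le3m^DH/\rho .$$
By (4), $|P|\le L^C\rho^{\nu-1}$ on $K^{1/\ell}$.

*Cutoff.* Let $\chi(\theta)$ be the indicator of $K^{1/(2\ell)}$ convolved with $2\ell$ copies of the uniform distribution on a centered cube of half-side $1/(8\ell^2)$. It lies in $[0,1]$, equals one near $K$, and vanishes outside $K^{1/\ell}$. Also
$$|\chi[k]|\le\prod_d\min\{1,(2\ell^2/|k_d|)^{2\ell}\},$$
so the $\ell^1$ norm of $\chi$ outside $B_{4\ell^2}$ is at most $L^C/\rho$.

Inside $B_{m+4\ell^2}$, bound each coefficient of $P\chi$ by $\sup_\theta|P(\theta)\chi(\theta)|$. The remaining coefficients contribute at most $\|P\|_1L^C/\rho$. This proves the second estimate. ∎

**Proof of Proposition 2 (Coprime filters).** We first record a variant of the preceding argument.

**Lemma 1.** Let $V$ be $\mathbb T^D$ or a cyclotomic set, with $V\not\subset K$. Some integer filter is small on $V\cap K$ and does not vanish identically on $V$.

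*Proof.* Take $V$ in the form (2), so that it consists of $\varphi(n)$ tori of dimension $D-t$. Use filters with exponents in $[0,\varphi(n))\times\{0\}^{t-1}\times[0,m)^{D-t}$. A nonzero integer filter of this form cannot vanish on $V$, because $\Phi_n$ is irreducible. For $V=\mathbb T^D$, use $[0,m)^D$.

Apply (4) on each torus, in its free variables. The set $V\setminus K$ is nonempty and relatively open. So, for large $\rho$, the number of constrained grid points is at most a fixed fraction $\nu'<1$ of the number of coefficients. The pigeonhole argument gives a nonzero filter bounded by $L^{O(1)}\rho^{\nu'-1}$ on $V\cap K$. Take $\rho$ large. ∎

Let $J$ be the ideal generated by the integer filters that are small on $K$. It is nonzero by Lemma 1. The ring is Noetherian, so finitely many nonzero small filters $Q_1,\dots,Q_s$ generate $J$. Let $Z$ be their common zero set on $\mathbb T^D$.

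*Step 1: an integer filter $S$ that is small on $Z\cap K$ belongs to $J$.* The filter
$$U=\prod_i\big(1-Q_i(x)Q_i(x^{-1})\big)$$
is congruent to $1$ modulo $J$. On $K$ it lies in $[0,1]$, and it equals one only on $Z\cap K$. By compactness, $SU^N$ is small on $K$ for large $N$. Hence $SU^N\in J$, and so $S\in J$.

*Step 2: dilation.* Let $p_0=\max_i\|Q_i\|_1$, and let $p>p_0$ be prime. The filter $(Q_i(x^p)-Q_i(x)^p)/p$ has integer coefficients and is small on $Z$. By Step 1, $Q_i(x^p)\in J$. Thus the common zeros of $J$ in $(\mathbb C^*)^D$ are stable under $z\mapsto z^p$.

Put $h=p_0!$. All prime factors of $1+jh$ exceed $p_0$. Every common zero $z$ therefore satisfies
$$\sum_kQ_i[k]\,z^k\,(z^{hk})^j=0\qquad(j\ge0).$$
Group the exponents $k$ of $Q_i$ by the value of $z^{hk}$. By the Vandermonde determinant, $\sum Q_i[k]z^k=0$ within each group. In particular, no group is a singleton.

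Let $\Lambda\subset\mathbb Z^D$ be generated by the differences of exponents within groups, over all $i$. Then $\Lambda\ne0$, and only finitely many $\Lambda$ can occur. Moreover:

- $z^{hw}=1$ for all $w\in\Lambda$;
- $zz'$ is a common zero whenever $z'^w=1$ for all $w\in\Lambda$.

On $\mathbb T^D$, this shows that $Z$ is a union of cosets $\theta+\Lambda^\perp$ with $h\theta\in\Lambda^\perp$. There are finitely many such cosets, and each is a finite union of rational translates of a proper subtorus. After a change of basis, each translate is a component of a set (2). An integer filter vanishing on one component of (2) vanishes on all of them, by Galois conjugation. So $Z$ is a finite union of cyclotomic sets $V_1,V_2,\dots$, and we may assume that none contains another.

*Step 3: $Z\subset K$.* Suppose $V_1\not\subset K$, and take $S$ from Lemma 1. Each cyclotomic set is the zero set of finitely many integer filters. So, for $j\ge2$, some integer filter $S_j$ vanishes on $V_j$ but not identically on $V_1$.

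For large $N$, the filter $S^N\prod_{j\ge2}S_j$ is small on $Z\cap K$. By Step 1 it vanishes on $V_1$. But the restrictions of integer filters to $V_1$ form a Laurent polynomial ring over $\mathbb Z[e^{2\pi i/n}]$, which has no zero divisors. This is a contradiction.

*Step 4: common factors.* Suppose that an irreducible $S$ divides every $Q_i$, and hence every element of $J$. It is not a prime number, because $Q_1$ divided by the gcd of its coefficients is still small.

By Step 2, the zeros of $S$ in $(\mathbb C^*)^D$ lie among those of a finite product of binomials $x^w-1$ with $w\ne0$. By the Nullstellensatz and Gauss's lemma, $S$ divides one of these binomials. After a change of basis, $S=\Phi_n(x_1)$ up to a unit. Its zero set is a wall contained in $Z\subset K$.

*Step 5: alias-free lattices.* The inverse of the map $\mathbb D\to K$ is continuous. So every path in $K$ has a bounded continuous lift to $\mathbb R^D$. A cyclotomic set of positive dimension contains a closed line, whose lifts are unbounded. Hence $K$ contains no such set. ∎

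### 6.2 Multi-dimensional recovery

We use two elementary estimates.

**Lemma 2.** (i) Let $P\ne0$ be an integer filter supported in a translate of $[0,m)^D$. For $0<t\le1$, the set $\{|P(\theta)|<t^{Dm}\}$ has measure at most $Dmt$.

(ii) Let $Q$ be an integer filter, and let $\chi(\theta)$ be smooth with support in $\{|Q|<1\}$. Then $\sum_k(1+|k|)\,|(Q^N\chi)[k]|$ decays exponentially in $N$.

*Proof.* Take a one-variable polynomial of degree less than $m$ with leading coefficient $\alpha$. Its modulus is at least $|\alpha|t^m$ at distance at least $t$ from its roots. The excluded part of the circle has measure at most $mt$. Part (i) follows by induction on $D$, applied to the leading coefficient in the last variable.

For (ii), the derivatives of $Q(\theta)^N\chi(\theta)$ up to order $D+2$ decay exponentially in $N$. ∎

**Proof of Proposition 3 (Local detection).** Write $w=\gamma+\eta$, and take $P$ from Proposition 1. Then
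$$\|P*\gamma\|_\infty\le L^C\Theta\le\tfrac14,\qquad \sigma\|P\|_2\le L^C\Theta .$$
So $z=\mathscr M_{1/2}(P*y)$ equals $P*w$ wherever $|P*\eta|<1/4$.

Fix a smooth even function $\chi_0(\theta)\in[0,1]$ that equals one near $K$ and is supported where all $|Q_i|<1$. By Lemma 2(ii), some $N\le CL$ gives $\|F_i\chi_0\|_1\le1/(8\rho)$. Hence $\|F_i*\gamma\|_\infty\le1/8$. Put $\kappa=\max_i\|F_i\|_1\le e^{CL}$.

*An approximate inverse of $P$.* Let
$$G=\big(1-P(x)P(x^{-1})/\|P\|_1^2\big)^n .$$
Then $1-G=WP$ for a finitely supported real filter $W$. By Lemma 2(i),
$$\|G\|_2^2\le Dmt+\exp\big(-2nt^{2Dm}/\|P\|_1^2\big).$$
With $t=1/(128Dm\kappa^2)$, we get $\|G\|_2\le1/(8\kappa)$ for some $n\le e^{CL^4}$. The coefficients of $G$ are bounded by one, so $\|G\|_1\le e^{CL^4}$.

Truncate the coefficients of $1-\chi_0$ to obtain a filter $\psi$ with
$$\delta:=\|\psi-(1-\chi_0)\|_1\le\frac1{8\kappa\rho(1+\|G\|_1)} .$$
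Since $\chi_0$ is smooth, a radius of $e^{CL^4}$ suffices. Note that $\|\psi*\gamma\|_\infty\le\delta A$ and $|\psi(\theta)|\le2$.

For $H=1-\psi(1-G)$ we obtain
$$\|F_iH*\gamma\|_\infty\le\tfrac18+\kappa(1+\|G\|_1)\delta A\le\tfrac14,$$
$$\|F_iH\|_2\le\|F_i\chi_0\|_2+\kappa\delta+2\kappa\|G\|_2\le1 .$$

*The estimate.* Choose $r\le e^{CL^4}$ so that $P$, $F_i$, $F_iH$ and $F_i\psi W$ are supported in $B_r$. Define
$$d_i=\mathrm{round}\big(F_i\psi W*z-F_i*y\big),$$
and replace any value exceeding $\kappa(A+1)$ in modulus by zero. Since $\|\varepsilon\|_\infty\le A+1$, we may take $M=\lceil2\kappa(A+1)\rceil$.

Put $k\in E$ if $|P*\eta|\ge1/4$ somewhere on $B(k,r)$, or if $|(F_iH*\eta)[k]|\ge1/4$ for some $i$. For $k\notin E$, the quantity being rounded is
$$F_i(1-H)*w-F_i*y=F_i*\varepsilon-F_iH*w .$$
The last term is less than $1/2$ in modulus, so $b_i[k]=0$.

Since $\|F_iH\|_2\le1\le\|P\|_2$, the Gaussian tail bound gives
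$$\mathbb P(k\in E)\le Cr^D\exp\Big(-\frac1{32\sigma^2\|P\|_2^2}\Big).$$
Thus $q\le\exp(CL^4-L^{-C}\Theta^{-2})$. This is at most $\frac12e^{-1/\Theta}$ when $1/\Theta$ exceeds a large enough power of $L$. ∎

**Proof of Proposition 4 (Errors stay local).** Coprimality enters through the following lemma.

**Lemma 3.** Let $R\ge r$, and let $b$ be an integer tuple supported in $B(k,8R)$ with $\partial b=0$. Then $b_i=F_i*v$ for all $i$, where $v$ is an integer sequence supported in $B(k,9R)$. Moreover $\|v\|_2\le(2R)^{C_*}\|b_1\|_2$, where $C_*$ depends only on $F_1$.

*Proof.* All the fractions $b_i/F_i$ are equal. In lowest terms, their denominator divides every $F_i$, so it is a unit. Hence $b_i=F_iv$. Extreme degrees in each variable add under multiplication, which gives the support.

For the norm, note that $|v(\theta)|^2\le(19R)^D\|v\|_2^2$. By Lemma 2(i), $|F_1(\theta)|$ is at least a fixed negative power of $2R$ outside a set of measure $\frac12(19R)^{-D}$. That set carries at most half of $\int|v(\theta)|^2d\theta$. Parseval's identity completes the proof. ∎

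*Sparseness.* Let $E_0=E$ and
$$E_{j+1}=\{k\in E_j:\ R_j<|k-k'|\le20R_j\text{ for some }k'\in E_j\}.$$
The event $k\in E_j$ depends only on the noise within distance $2r+20\sum_{i<j}R_i<R_j/2$ of $k$. So the events for $k$ and $k'$ above are independent.

With $p_j=\sup_k\mathbb P(k\in E_j)$, we get $p_{j+1}\le(41R_j)^Dp_j^2$. Hence $q_j=(4100R_j)^Dp_j$ satisfies $q_0=q$ and $q_{j+1}\le q_j^2$. In particular,
$$\mathbb P\big(\mathrm{dist}(k,E_j)\le9R_j\big)\le q_j\le q^{2^j}.\tag{5}$$

*Induction.* We claim that
$$d_i^{(j)}=F_i*(\varepsilon+v^{(j)})+b_i^{(j)},\tag{6}$$
where $b^{(j)}$ is bounded by $2^jM$ and supported within distance $R_j$ of $E_j$. This holds for $j=0$ with $v^{(0)}=0$.

For $k\in E_j\setminus E_{j+1}$, call $E_j\cap B(k,R_j)$ an *island*. All other points of $E_j$ are farther than $20R_j$ from $k$. Two such centers therefore either define the same island or are more than $20R_j$ apart. Fix one center $k$ for each island.

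Let $\beta_k$ be the restriction of $b^{(j)}$ to $B(k,2R_j)$. The rest of $b^{(j)}$ lies outside $B(k,19R_j)$. Thus $\partial\beta_k$ is supported in $B(k,3R_j)$, and the rest of the syndrome lies outside $B(k,18R_j)$.

If $\partial\beta_k\ne0$, its support is a whole component, and $\beta_k$ is an admissible correction for it. The algorithm then subtracts some $c_k$ supported in $B(k,8R_j)$ with $\partial c_k=\partial\beta_k$. If $\partial\beta_k=0$, put $c_k=0$. By Lemma 3,
$$\beta_k-c_k=(F_i*v_k)_i,\qquad \mathrm{supp}\,v_k\subset B(k,9R_j).$$
These balls are disjoint. Set $v^{(j+1)}=v^{(j)}+\sum_kv_k$.

What remains of $b^{(j)}$ lies within $R_j$ of $E_{j+1}$. All other corrections lie within $7R_j$ of $E_{j+1}$. Their supports are disjoint, because distinct components are more than $10R_j$ apart. So (6) holds at level $j+1$.

*The limit.* By (5) and the Borel–Cantelli lemma, each site is almost surely affected at only finitely many levels. Thus $b^{(j)}\to0$ and $v^{(j)}\to v$ pointwise, and
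$$\mathbb P(v[k]\ne0)\le\sum_jq^{2^j}\le2q .$$

Let $j(k)$ be the least $j$ with $2^j\ge(D+1)\log_2(2+|k|)$. By (5), the probability that $k$ is affected at a level $j\ge j(k)$ is summable over $k$. Almost surely, this happens for only finitely many $k$. By Lemma 3, the contributions of level $j$ grow at most exponentially in $j$. Hence $|v[k]|$ is eventually bounded by a power of $\log|k|$. ∎

**Proof of Corollary 2 (Uniform constants and finite records).** The filters $Q_d=1-x_d$ are small on $[-1/8,1/8]^D$, have no common factor, and have $Z=\{0\}$. Use them in place of those from Proposition 2, with one fixed $\chi_0$. The regularity constant of a box depends only on $D$. So all constants in the preceding proofs, and in the proof of Theorem 2(a) below, depend only on $D$. Since $Z=\{0\}$, the ambiguity is constant.

Level $j$ of the repair reads data within distance $22R_j$. Hence $d^{(j)}[k]$ depends only on $y$ in $B(k,R_j)$. Take the largest $j$ with $R_j\le n/2$. Except with probability $(4n+1)^Dp_j\le q$, the set $E_j$ misses $B_{2n}$, and so $b^{(j)}=0$ on $B_n$. By Markov's inequality, except with probability $8q$, the sequence $v^{(j)}$ vanishes on at least three quarters of $B_n$.

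On $B_n$, solve those equations $F_i*\widetilde\varepsilon=d_i^{(j)}$ that involve only sites of $B_n$. Choose an integer solution bounded by $A+1$ on at least three quarters of the sites. Outside the two exceptional events, $\varepsilon+v^{(j)}$ is such a solution.

The difference of the two solutions is an integer-valued polynomial of degree less than $N$ in each variable. It is bounded by $2A+2$ on at least half of $B_n$. By the Schwartz–Zippel bound, a nonconstant polynomial of this kind is so bounded on a fraction at most $(4A+5)DN/(2n+1)<1/2$. The difference is therefore constant. The total error at a site is at most $q+8q+2q\le6e^{-1/\Theta}$. ∎

### 6.3 Converse results

Let $\mathcal U_n$ be the set of restrictions to $B_n$ of integer sequences with spectrum in $K$ and $|u[k]|\le n+|k|$ for all $k$. Every ambiguity restricts to an element of $\mathcal U_n$ for all large $n$.

**Lemma 4 (There are few ambiguities).** $\log|\mathcal U_n|=O(n^{D-1}\log^2n)$.

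*Proof.* Let $Q=Q_1$ be as in Proposition 2. By Lemma 2(ii), some $N=O(\log n)$ gives $|Q^N*u|<1$ on $B_{2n}$ for all these sequences $u$. Being integer valued, $Q^N*u$ vanishes there. This recurrence determines each $u[k]$ from lexicographically earlier values within distance $O(\log n)$. So $u$ on $B_n$ is determined by a boundary layer of that width, where each entry has at most $4n+1$ possible values. ∎

Write $\widetilde\varepsilon=\widetilde\gamma-y$. To prove $\mathrm{Err}\ge1-\beta$, it suffices to find a random admissible input, independent of $\eta$, such that for every decoder, almost surely
$$\limsup_{n\to\infty}\ \max_{u\in\mathcal U_n}\frac{\#\{k\in B_n:\widetilde\varepsilon[k]=\varepsilon[k]+u[k]\}}{|B_n|}\le\beta .\tag{7}$$
Indeed, Fubini's theorem then gives a fixed input with this property. Fatou's lemma bounds the upper limit of its average success probability on $B_n$ by $\beta$, for every random ambiguity.

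In both constructions, $\mathscr M_{1/2}(\gamma)=-e*\mu$ for a filter $e$ and a bounded random sequence $\mu$. If $\varsigma\|e\|_1\le\sigma$, we can realize the noise as $\eta=e*\zeta+\eta'$. Here $\zeta$ is white Gaussian noise of variance $\varsigma^2$, and $\eta'$ is an independent Gaussian field with spectral density $\sigma^2-\varsigma^2|e(\theta)|^2$. Then
$$y=e*(\zeta-\mu)+\eta' .\tag{8}$$
So the output of any decoder is determined by $\mathcal G=(\mu-\zeta,\eta')$.

**Proof of Theorem 2(a).** Apply Proposition 1 to the closure of $\mathbb T^D\setminus K$, which is regular with measure $1-\nu$. Put $e=P\chi$. Then $P-e$ has spectrum in $K$, and
$$\|P\|_1\le L^CA/\Theta,\qquad \|e\|_1\le L^C\sigma/\Theta .$$

Let $H=\lfloor\sqrt\Theta\rfloor$, and let the $\mu[k]$ be independent and uniform on $\{1,\dots,H\}$. Set $\gamma=(P-e)*\mu$. When $\Theta$ exceeds a large enough power of $L$,
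$$H\ge16,\qquad\|\gamma\|_\infty\le A,\qquad H\|e\|_1\le\sigma/2\le1/4 .$$
Thus $\varepsilon=P*\mu$, and (8) applies with $\varsigma=H$.

Given $\mathcal G$, the $\mu[k]$ are independent. Let $\pi_k$ be the largest conditional probability of a value of $\mu[k]$. The $\pi_k$ are independent. If $\phi$ is the $\mathcal N(0,H^2)$ density, then
$$\mathbb E\pi_k=\frac1H\int\max_{1\le i\le H}\phi(t-i)\,dt\le\frac{1+H\phi(0)}H\le\frac2H .$$

Fix $u\in\mathcal U_n$ and $S\subset B_n$. Let $k_0$ be the lexicographically first exponent of $P$. The equation $(P*\mu)[k]=\widetilde\varepsilon[k]-u[k]$ determines $\mu[k-k_0]$ from lexicographically earlier entries. Its conditional probability of holding throughout $S$ is therefore at most $\prod_{k\in S}\pi_{k-k_0}$. The unconditional probability is at most $(2/H)^{|S|}$.

Take $\beta=2/\log_2(H/2)$. The probability that the maximum in (7) exceeds $\beta$ is at most
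$$|\mathcal U_n|\,2^{|B_n|}(2/H)^{\beta|B_n|}=|\mathcal U_n|\,2^{-|B_n|}.$$
This is summable by Lemma 4, which proves (7). Finally, $\beta\le C/\log\Theta$. ∎

**Proof of Theorem 2(b).** Change basis so that the wall is $\{\theta_1\text{ has order }p\}$, for an integer $p\ge1$. By compactness, $K\supset I\times\mathbb T^{D-1}$ for a closed symmetric neighborhood $I\subset\mathbb T$ of the points of order $p$.

*A transition on one line.* Choose a $p$-periodic integer sequence $a$ with $\Phi_p*a=0$ and no zero entry. A generic integer combination of shifts of the Ramanujan sum will do. Let $a^+=a\mathbf 1_{k\ge0}$. Let $\chi(\theta)$ be smooth, even, supported in $I$, and equal to one near the points of order $p$. Then
$$a^+-\chi*a^+=\frac{1-\chi}{\Phi_p}*(\Phi_p*a^+).$$
This sequence decays rapidly, because the quotient is smooth and $\Phi_p*a^+$ has finite support.

Add to $\chi*a^+$ a small generic combination of finitely many shifts of $\chi$, so that the result $g$ has no half-integer entry. Let $a^\sharp$ be the rounding of $g$, and let $e=a^\sharp-g$. Then $e$ decays rapidly, $\|e\|_\infty<1/2$, and $a^\sharp-a^+$ has finite support.

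*The random input.* Let $\ell$ be large. Cut every line in the first direction into cells of length $p\ell^2$, starting at multiples of $p$. In each cell, choose independently and uniformly:

- a sign $\xi$;
- a position $\tau$ at one of the distances $p\ell,p(\ell+1),\dots,p(2\ell-1)$ from the left end;
- a position $\tau'$ at one of the same distances from the start of the next cell.

On each line, sum over the cells to define
$$\gamma=\sum\xi\,\big(g[\cdot-\tau]-g[\cdot-\tau']\big),\qquad \mu=\sum\xi\,(\delta_\tau-\delta_{\tau'}).$$
The spikes of $\mu$ on a line are at least $\ell$ apart. So $\|e*\mu\|_\infty<1/2$ for large $\ell$, where $e$ acts along lines. Therefore
$$\mathscr M_{1/2}(\gamma)=-e*\mu,\qquad \varepsilon=\sum\xi\,\big(a^\sharp[\cdot-\tau]-a^\sharp[\cdot-\tau']\big).$$

The terms of the last sum have disjoint supports. Hence $\gamma$ and its partial sums are bounded by $2\|a^\sharp\|_\infty+1$, which does not depend on $\ell$ or $\sigma$. Each term of $\gamma$ has spectrum in $I\times\mathbb T^{D-1}$, so $\gamma$ does too. On a fixed middle part of each cell, which omits a fraction $O(1/\ell)$ of its sites, we have $\varepsilon=\xi a$.

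*The signs are hidden.* Apply (8) with a fixed $\varsigma>0$ such that $\varsigma\|e\|_1\le\sigma$. Given either value of $\xi$, the law of $\mu-\zeta$ on a cell has $\chi^2$-divergence
$$\Big(1+\frac{e^{1/\varsigma^2}-1}{\ell}\Big)^2-1$$
from pure noise. This tends to zero as $\ell\to\infty$. So the larger posterior probability $\pi$ of the two signs has mean $1/2+o(1)$.

Given $\mathcal G$, the signs are independent. Fix $u\in\mathcal U_n$. Since $a$ has no zero entry, a middle site is correct for at most one sign. The conditional expected fraction of correct middle sites in a cell is thus at most $\pi$.

By Hoeffding's inequality, the total count over the cells inside $B_n$ exceeds its conditional mean by $|B_n|/\ell$ with probability exponentially small in $|B_n|$. Lemma 4 allows a union bound over $u$. The variables $\pi$ are independent and identically distributed, so the law of large numbers gives (7) with $\beta=1/2+o(1)$. Let $\ell\to\infty$. ∎

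**Proof of Proposition 5 (Adversarial noise).** Carry out the construction of Theorem 2(a) in one dimension, for the arc $[-a/2,a/2]$. Set
$$\gamma[k]=((P-e)*\mu)[k_1],\qquad \eta[k]=(e*\mu)[k_1].$$
Then $\gamma$ has spectrum in $K$, $\|\eta\|_\infty\le\sigma$, and $y=0$ for every $\mu$. The output of the decoder is thus independent of $\mu$.

The restriction of an ambiguity to a line in the first direction is a one-dimensional ambiguity for the arc. The same counting argument, now with $\pi_k=1/H$, gives (7) almost surely on each such line. There are countably many lines, so one $\mu$ works for all of them. ∎

## 7. Conclusion

For bounded inputs with a regular spectrum and Gaussian noise of level $\sigma\le\lambda$, we have shown that:

- the ordinary modulo permits recovery of an infinite field on every alias-free lattice in dimension $D\ge2$, at small enough positive noise;
- the volume of the spectrum determines the critical noise level, up to logarithmic factors;
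- a wall in the interior of the spectrum makes recovery of large inputs impossible at any noise level, which explains the failure for one-dimensional low-pass signals.

The following questions remain open.

1. Our criterion does not decide spectra that contain a wall but have none in their interior.
2. We do not know whether the logarithmic factors in Corollary 1 can be removed.
3. The decoder uses filters of radius $e^{O(L^4)}$ and exhaustive searches. An efficient decoder with the same threshold would be of practical interest.

## References

[1] D. Florescu and A. Bhandari, Multi-dimensional unlimited sampling and robust reconstruction, arXiv:2209.06426, 2022.

[2] A. Bhandari, F. Krahmer and R. Raskar, On unlimited sampling and reconstruction, *IEEE Trans. Signal Process.* 69, 2021.

[3] V. Bouis, F. Krahmer and A. Bhandari, Multidimensional unlimited sampling: a geometrical perspective, *Proc. EUSIPCO*, 2020.

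[4] E. Romanov and O. Ordentlich, Above the Nyquist rate, modulo folding does not hurt, *IEEE Signal Process. Lett.* 26, 2019.

[5] O. Ordentlich, G. Tabak, P. K. Hanumolu, A. C. Singer and G. W. Wornell, A modulo-based architecture for analog-to-digital conversion, *IEEE J. Sel. Topics Signal Process.* 12, 2018.

[6] J. L. Romero and I. Shafkulovska, Stability in unlimited sampling, arXiv:2603.24425, 2026.

[7] W. Yan et al., Difference-based recovery for modulo sampling: tightened bounds and robustness guarantees, arXiv:2509.12971, 2025.

[8] Y. Kvich and Y. C. Eldar, Lattice modulo sampling, arXiv:2605.24974, 2026.

[9] O. Ordentlich and U. Erez, Integer-forcing source coding, *IEEE Trans. Inf. Theory* 63, 2017.

[10] Le Baron O. Ferguson, *Approximation by Polynomials with Integral Coefficients*, AMS, 1980.

[11] J. Kari and M. Szabados, An algebraic geometric approach to Nivat's conjecture, *Inform. and Comput.* 271, 2020.

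[12] R. M. Goldstein, H. A. Zebker and C. L. Werner, Satellite radar interferometry: two-dimensional phase unwrapping, *Radio Science* 23, 1988.

[13] B. Durand, A. Romashchenko and A. Shen, Fixed-point tile sets and their applications, *J. Comput. System Sci.* 78, 2012.

[14] S. Bravyi and J. Haah, Quantum self-correction in the 3D cubic code model, *Phys. Rev. Lett.* 111, 2013.

[15] E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava, Group synchronization on grids, *Math. Stat. Learn.* 1, 2018.

[16] C. Garban and A. Sepúlveda, Statistical reconstruction of the GFF and KT transition, *J. Eur. Math. Soc.* 26, 2024.
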